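\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\qed}{\hfill $\blacksquare$}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bdd}{\mathbf{d}}
\newcommand{\bde}{\mathbf{e}}
\newcommand{\bdt}{\mathbf{t}}
\newcommand{\bdu}{\mathbf{u}}
\newcommand{\h}{\mathsf{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Hom}{\mathrm{Hom}}
\newcommand{\End}{\mathrm{End}}
\newcommand{\Ext}{\mathrm{Ext}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\re}{\mathrm{Re}\,}
\newcommand{\ii}{\mathrm{i}}

\begin{document}
\title{Uniform Regularization of Matrix Problems\\ and the Tame--Wild Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Canonical form problems in linear algebra ask for the splitting of a system
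of matrices, namely a representation of a quiver, into indecomposable blocks.
We determine the problems that can be regularized uniformly in the size of the
data.
For a Dynkin or extended Dynkin quiver, every complex representation of
spectral norm at most one lies within $\eps\le 1/2$ of one that splits into
copies of at most $\eps^{-C}$ indecomposable blocks, each of dimension at most
$\eps^{-C}$, by a change of bases with condition number at most $\eps^{-C}$.
The exponent depends on the quiver alone.
Every other connected quiver has arbitrarily large representations that remain
indecomposable under all perturbations up to a fixed relative size.
The theorem covers rectangular matrix pencils, for which insisting on the
classical Kronecker blocks can force a condition number of order
$\exp(c/\eps^2)$.
\end{abstract}

\section{Introduction}

Jordan and Kronecker forms jump under arbitrarily small changes of the data,
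and the bases that exhibit them can be arbitrarily ill-conditioned.
Kahan \cite{Kahan} observes that much of such sensitivity disappears when the
data move along a manifold of fixed structure.
Zeng \cite{Zeng} builds a general strategy on this observation: locate a highly
singular manifold within the error tolerance, and solve the problem on it.
In the last example of \cite{Zeng}, a $7\times7$ matrix of Godunov with
eigenvalue condition numbers above $10^{12}$ turns out to be close to very
singular matrices whose Jordan forms are far better conditioned.

Is such an outcome available for all data?
The Tubular Neighborhood Theorem of \cite{Zeng} describes what happens near a
manifold that is already given.
It does not tell whether the tolerance contains a structure worth computing,
or whether the best structure deteriorates as the matrices grow.

In this paper we answer the question for all matrix problems defined by a
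quiver.
These include the rank, the Jordan form, the Kronecker form, periodic
eigenproblems and the relative position of several subspaces.
The answer, the Uniform Regularization Theorem in \S\ref{s:main}, is a
dichotomy.
If the quiver is {\em tame} (Dynkin or extended Dynkin), then all data of norm
at most one are within $\eps$ of data that split into indecomposable blocks in
such a way that the size of the blocks, the number of different blocks and the
condition number of the splitting are polynomial in $1/\eps$,
{\em independently of the dimensions}.
If the quiver is {\em wild}, there are arbitrarily large data from which no
block can be split off within a fixed tolerance.
The theorem asserts existence, and we do not give an algorithm.

The closest earlier results concern square problems.
Banks, Kulkarni, Mukherjee and Srivastava \cite{BKMS} prove a conjecture of
Davies \cite{Davies} by showing that an $n\times n$ contraction is within $\eps$
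of a matrix with eigenvector condition number at most $4n^{3/2}(1+1/\eps)$.
Bounds polynomial in $n/\eps$ are obtained for square pencils in \cite{DDS},
and by a deterministic algorithm for matrices in \cite{Colbrook}.
As recorded in \cite[\S5]{BKMS}, Davidson, Herrero and Salinas \cite{DHS} ask
whether the dependence on $n$ can be removed.
An affirmative answer is the one-loop case of our theorem and the first step of
its proof.
Nonsquare problems are of a different nature.
A generic $m\times(m+1)$ pencil is a single indecomposable block, so that no
random perturbation with a density can split it, and passing to a singular
manifold becomes a necessity.
Moreover, the classical Kronecker blocks may require exponentially
ill-conditioned bases throughout the tolerance (Example~\ref{e:spin}).
We obtain polynomial bounds from blocks adapted to the data, which we find by
the second derivative test at a maximum of a penalized Krylov determinant.

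A parallel dichotomy, with errors measured by dimension instead of norm, is
studied by Elek \cite{Elek} and Eckert \cite{Eckert} under the name of amenable
representation type.
It involves no conditioning.
Among our tools, the combination of Jensen's formula along rank-one lines with
a Frobenius penalty appears in \cite{Colbrook} for the discriminant.
The reduction in \S\ref{s:fin} is a quantitative form of Belitskii's algorithm
\cite{Serg}, the deletion of a vertex in \S\ref{s:main} is the classical method
of one-point extensions \cite{Ringel}, and the wild case adapts the volume
argument of Herrero and Szarek \cite{HS}.

\section{Preliminaries}\label{s:pre}

All spaces are finite-dimensional complex inner product spaces, and direct sums
are orthogonal.
The spectral norm, Frobenius norm, Hermitian transpose and Moore--Penrose
inverse of $A$ are denoted by $\|A\|$, $\|A\|_F$, $A^\h$ and $A^\dagger$.

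A {\em quiver} $Q$ is a finite connected directed graph, with loops and
multiple arrows allowed.
A {\em representation} $X$ consists of a space $X_v$ at each vertex and a linear
map $X_a:X_v\to X_w$ for each arrow $a:v\to w$.
Its dimension vector is $(\dim X_v)_v$, and we set $\dim X=\sum_v\dim X_v$ and
$\|X\|=\max_a\|X_a\|$.
A {\em change of bases} $S=(S_v)$ and its condition number are given by
\[ (S\cdot X)_a=S_wX_aS_v^{-1},\qquad
\kappa(S)=\max_v\|S_v\|\cdot\max_v\|S_v^{-1}\|. \]
We call $Q$ {\em tame} if its underlying graph is one of $A_n,D_n,E_6,E_7,E_8$
or one of their extended diagrams, including the loop $\tilde A_0$.
Otherwise $Q$ is {\em wild}.

\begin{definition}[Reduction]
Let $0<\eps\le1/2$.
A quantity is {\em moderate} if its size is at most $\eps^{-C}$, where $C$ is
independent of $\eps$, of the data and of their dimensions.
A change of bases is moderate if all $S_v$ and $S_v^{-1}$ are.
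We say that moderate data can be {\em reduced} to a certain form if, for every
$C_1$, there is a $C_2$ such that all data of norm at most $\eps^{-C_1}$ take
that form after a perturbation of norm at most $\eps^{C_1}$ (a {\em small}
perturbation) and a change of bases, where the change of bases and all
quantities asserted to be moderate are moderate with exponent $C_2$.
\end{definition}

A bounded number of successive reductions is a reduction, since each
perturbation can be chosen small relative to the preceding changes of bases.
The simplest example is {\em raising the singular values}: a small perturbation
gives any matrix a moderate left or right inverse, according to its shape.

The Euler form is
$\langle x,y\rangle=\sum_vx_vy_v-\sum_{a:v\to w}x_vy_w$, and
$(x,y)=\langle x,y\rangle+\langle y,x\rangle$.
We use the Krull--Schmidt theorem and the following facts, for which see
\cite{CB,Ringel}.

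\begin{itemize}
\item[(R1)] If $X,Y$ have dimension vectors $x,y$, then
$\dim\Hom(X,Y)-\dim\Ext(X,Y)=\langle x,y\rangle$.
The orbit of $X$ is open if and only if $\Ext(X,X)=0$, in which case $X$ is
{\em rigid}.
Hence a rigid representation is determined up to isomorphism by its dimension
vector, and its nonisomorphic indecomposable summands have linearly independent
dimension vectors.
\item[(R2)] The indecomposables of a Dynkin quiver correspond bijectively to
the positive roots. They are rigid and have only scalar endomorphisms.
\item[(R3)] Let $Q$ be extended Dynkin without oriented cycles, let $\delta$ be
the minimal positive integer vector with $(\delta,\cdot)=0$, and let $o$ be a
vertex with $\delta_o=1$.
Deleting $o$ leaves a Dynkin quiver $\Delta$, on which $\delta$ restricts to the
highest root $\theta$.
An indecomposable of $Q$ has dimension vector $n\delta+\beta$, where $\beta$ is
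zero or a root of $\Delta$. It is determined by this vector if $\beta\ne0$.
\item[(R4)] For a quiver without oriented cycles, a nonzero morphism $X\to Y$
between indecomposables with $\Ext(Y,X)=0$ is injective or surjective
\cite[Lemma 4.1]{HR}.
\item[(R5)] A pencil $X(z)=A-zB$ is a representation of two parallel arrows.
If $B$ and all $X(z)$ are surjective, then $X$ is isomorphic to a direct sum of
$a\times(a+1)$ Kronecker blocks $L_a(z)=[0,I_a]-z[I_a,0]$ with various $a\ge0$.
The kernel of $L_a(z)$ is spanned by $\ell_a(z)=(1,z,\ldots,z^a)^\top$.
We have $\End(L_a)=\CC$ and $\Hom(L_{a-1},L_a)=0$.
The morphisms $L_a\to L_{a-1}$ are given by
$\ell_a(z)\mapsto u(z)\ell_{a-1}(z)$ with $\deg u\le1$.
\end{itemize}

\section{Extremal perturbations}

Both analytic steps of the proof select a perturbation by the following
principle.

\begin{lemma}\label{l:ext}
Let $\mu$ be a compactly supported probability measure on $\CC$, and let
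$F(z,B)$ be a polynomial in $z$ and in the entries of a rectangular matrix $B$.
Assume $F(z,B+\zeta xy^\h)$ always has degree at most $a$ in $\zeta$, and
$\Phi(B)=\int\log|F(z,B)|\,d\mu(z)$ is not identically $-\infty$.
For every $A$ and $\eta>0$, there is a matrix $B=A+E$ such that $\Phi(B)$ is
finite, $\|E\|\le\eta\sqrt{2a}$ and
\begin{equation}\label{max}
\Phi(B+Z)-\Phi(B)\le\eta^{-2}\big(2\,\re\tr(E^\h Z)+\|Z\|_F^2\big)
\quad\mbox{for all } Z.
\end{equation}
\end{lemma}

{\bf Proof.}
The function $\Phi$ is upper semicontinuous and grows at most logarithmically.
Thus $\Phi(B)-\eta^{-2}\|B-A\|_F^2$ attains a finite maximum, at which
(\ref{max}) holds.
Choose unit vectors with $x^\h Ey=\|E\|$ and set $Z=\rho e^{\ii t}xy^\h$ with
$\rho>0$.
Multiply (\ref{max}) by $1-\cos t$ and average over $t$.
The right side becomes $\eta^{-2}(\rho^2-\rho\|E\|)$.
For any $w\in\CC$, the function $\log|1+we^{\ii t}|$ has mean $\log^+|w|\ge0$,
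and its product with $\cos t$ has mean at most $1/2$, as the Fourier series
shows.
For almost every $z$, the integrand on the left of (\ref{max}) is a sum of at
most $a$ such functions.
Hence $\rho\|E\|\le\rho^2+a\eta^2/2$, and we take $\rho=\eta\sqrt{a/2}$.
\qed

\section{Regularization case studies}

\subsection{The Jordan Canonical Form problem}

We first separate the spectrum by a grid and then collapse the part in each cell
to a single semisimple eigenvalue.
The next lemma allows the collapse to avoid the directions in which the
separating basis is badly scaled.

\begin{lemma}\label{l:snap}
Let $I_1,\ldots,I_k$ be orthogonal projections with sum $I$, defining a block
partition, and let $D=\sum c_jI_j$, where the $c_j$ are distinct and differ by
Gaussian integers.
Let $Z$ be block diagonal with $\|Z\|\le1$, and let $\Pi$ be an orthogonal
projection with $\|(I-\Pi)I_j\|\le\tau:=10^{-5}$ for all $j$.
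Then there are $Y$ and $W$ with $\|Y\|\le2$, $\|W\|\le1/2$ and
\[ D+Z-\Pi Y\Pi=(I+W)D(I+W)^{-1}. \]
\end{lemma}

{\bf Proof.}
We follow Friedrichs' method of similar operators \cite{Fried}.
Let $\mathcal{D}(X)$ be the block diagonal part of $X$.
Let $\Gamma(X)$ have blocks $X_{ij}/(c_i-c_j)$ for $i\ne j$ and zero diagonal
blocks.
With $b=\max_{i,j}\|X_{ij}\|$, we claim
\begin{equation}\label{gam}
\|\Gamma(X)\|\le8\sqrt{b\,\|X\|}.
\end{equation}
For $\sigma>0$ and $c\ne0$, write
$1/c=e^{-\sigma|c|^2}/c+\int_0^\sigma\bar c\,e^{-s|c|^2}ds$.
The blocks with a fixed difference $c_i-c_j=c$ form a matrix of norm at most
$b$, so the first term contributes at most
$8b\sum_{l\ge1}e^{-\sigma l^2}\le8b/\sqrt\sigma$.
For a standard complex Gaussian $\xi$,
\[ \bar c\,e^{-s|c|^2}=-\ii\,s^{-1/2}\;
\mathbb{E}\big[\bar\xi\,e^{2\ii\sqrt s\,\re(\bar\xi c)}\big]. \]
Multiplying the blocks by the exponential on the right, with $c=c_i-c_j$, is a
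unitary similarity.
The integral thus contributes at most $2\sqrt\sigma\,\|X\|$.
Optimizing $\sigma$ gives (\ref{gam}).

Consider the compact convex set of pairs $(Y',W)$, where $Y'$ is block diagonal
with $\|Y'\|\le6\tau$, $\mathcal{D}(W)=0$ and $\|W\|\le1/2$.
Put $Y=Z+Y'$ and $G=Y-\Pi Y\Pi$.
Then $\|G\|\le4$, and $I_jG=YI_j(I-\Pi)+I_j(I-\Pi)Y\Pi$ has norm at most $4\tau$.
Therefore $(G-Y')(I+W)$ has norm at most $7.5$ and blocks of norm at most
$15\tau$.
By (\ref{gam}), the mapping
\[ (Y',W)\longmapsto\big(\mathcal{D}(G(I+W)),\ -\Gamma((G-Y')(I+W))\big) \]
sends the set into itself, and it has a fixed point by Brouwer's theorem.
Since $\mathcal{D}(Y'W)=0$, the fixed point satisfies $DW-WD+(G-Y')(I+W)=0$.
This is the assertion, because $G-Y'=Z-\Pi Y\Pi$.
\qed

\begin{lemma}\label{l:jordan}
A moderate square matrix can be reduced by similarity to a diagonal matrix whose
distinct eigenvalues $c_1,\ldots,c_k$ have moderate $k$, $|c_j|$ and
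$|c_i-c_j|^{-1}$.
\end{lemma}

{\bf Proof.}
By scaling, it suffices to treat $\|A\|\le1$ with tolerance $\eps$.
Tile the square $|\re z|,|\mathrm{Im}\,z|\le2$ by $k=16/h^2$ cells with side $h$
and centers $c_j$, where the integer $1/h$ is chosen below.
The grid has length $\lambda\le40/h$. Let $\mu$ be its normalized arc length.
Lemma~\ref{l:ext} with $F=\det(B-zI)$, $a=1$ and $\eta=\eps/4$ gives $B$ with
$\|B-A\|\le\eps/2$.

For unit vectors $x,y$, let $g(z)=y^\h(B-zI)^{-1}x$.
Averaging (\ref{max}) over $Z=\rho e^{\ii t}xy^\h$ yields
$\int\log^+(\rho|g|)\,d\mu\le\rho^2/\eta^2$.
The choice $\rho=e/r$ gives $\mu\{|g|>r\}\le e^2/(\eta r)^2$, and hence
$\int_\Omega|g|\,d\mu\le2e\sqrt{\mu(\Omega)}/\eta$ for every Borel set $\Omega$.
In particular, no eigenvalue of $B$ is on the grid.
Let $P_j$ be the spectral projector of the $j$-th cell and $B_j=(B-c_jI)/h$.
The boundary of the cell has measure $4h/\lambda$, so Cauchy's formula gives
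\[ \|B_j^lP_j\|\le K\,2^{-l/2}\quad\mbox{for } l\ge0,\qquad K=44/\eps. \]
Equip the range of $P_j$ with Rota's norm
$(\sum_{l\ge0}\|B_j^lx\|^2)^{1/2}$ \cite{Rota}, in which $B_j$ is a contraction.
Form the orthogonal sum of these spaces, with block projections $I_j$, and let
$V$ map it to the original space by adding the components.
Then $V^{-1}BV=D+Z$, where $D=\sum c_jI_j$, the matrix $Z$ is block diagonal, and
\[ \|Z\|\le h,\qquad\|VI_j\|\le1,\qquad\|I_jV^{-1}\|\le\sqrt2K. \]
Thus $\|V\|\le\sqrt k$ and $\|V^{-1}\|\le\sqrt{2k}\,K$.

Let $\Pi_-$, $\Pi$, $\Pi_+$ be the spectral projections of $(V^\h V)^{1/2}$
below, on and above the interval $[\tau/(3K),\,2/\tau]$.
We have $\|\Pi_+I_j\|\le\frac\tau2\|VI_j\|\le\frac\tau2$ and
$\|I_j\Pi_-\|\le\|I_jV^{-1}\|\,\|V\Pi_-\|\le\frac\tau2$.
Lemma~\ref{l:snap}, applied to $D/h$ and $Z/h$, shows that
$B-hV\Pi Y\Pi V^{-1}$ is similar to $D$ through $V(I+W)$.
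The new perturbation has norm at most
$2h\|V\Pi\|\,\|\Pi V^{-1}\|\le12Kh/\tau^2$.
This is at most $\eps/2$ for the moderate value
$1/h=\lceil24K/(\tau^2\eps)\rceil$.
\qed

\subsection{The Kronecker Canonical Form problem}

Pencils with more rows than columns are covered by transposing the following
theorem.
Assertions (i) and (ii) are recorded for use in \S\ref{s:main}.

\begin{theorem}[Pencil Splitting Theorem]\label{t:pencil}
Fix a finite set $\Sigma\subset\CC$.
A moderate $m\times n$ pencil with $m\le n$ can be reduced to
\begin{equation}\label{split}
(c_1-z)I_{r_1}\oplus\cdots\oplus(c_k-z)I_{r_k}\oplus
L(z)^{\oplus s}\oplus L'(z)^{\oplus s'},
\end{equation}
where $L\cong L_{a-1}$, $L'\cong L_a$, and $k$, $a$, $|c_j|$ are moderate.
Furthermore:
\begin{itemize}
\item[\em (i)] At every $z\in\Sigma$, each block has a moderate right inverse.
\item[\em (ii)] For $z\in\Sigma$, the kernels of $L(z)$ and $L'(z)$ are spanned
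by vectors $x_z$ and $x'_z$ whose norms and reciprocal norms are moderate, and
$\Hom(L',L)$ has a moderate basis $\phi_0,\phi_1$ such that $\phi_0x'_z=x_z$ and
$\phi_1x'_z=zx_z$ for all $z\in\Sigma$.
\end{itemize}
\end{theorem}

{\bf Proof.}
{\em Step 1: preparation.}
Let $p=n-m$.
Raising the singular values of $B$ reduces the pencil to $[T-zI,\,U]$, where $U$
has $p$ columns.
By Lemma~\ref{l:jordan} we may take $T=\bigoplus_{j=1}^k c_jI$.
After adding a small multiple of $I$, the reciprocal distances from the $c_j$ to
$\Sigma$ are moderate as well.
If $p=0$ we are done, with $L=L_0$, $L'=L_1$ and $s=s'=0$.

Otherwise, a unitary change of basis in each eigenspace leaves at most $p$
nonzero rows in the corresponding block row of $U$.
The other rows split off as blocks $c_j-z$.
We may thus assume that the block row $U_j$ has $m_j\le p$ rows.
Append an auxiliary eigenvalue $c_0$, moderate and at distance at least one from
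$\Sigma$ and the other $c_j$, with $U_0=0$.
Choose its multiplicity $1\le m_0\le p$ so that $\sum_{j=0}^km_j=ap$ for an
integer $a\le k+1$.
From now on $T$ and $U$ refer to the enlarged pencil $\tilde X(z)=[T-zI,\,U]$.
By raising the singular values of $U$, and then those of the $U_j$ by a smaller
amount, we give $U$ a moderate left inverse and every $U_j$ a moderate right
inverse.

\medskip
{\em Step 2: an extremal Krylov matrix.}
The square matrix $K(U)=[U,TU,\ldots,T^{a-1}U]$ acts on $\CC^p$-valued
polynomials $q$ of degree less than $a$ by
\[ K(U)\,q=\big(U_j\,q(c_j)\big)_{j=0}^k. \]
It is linear in $U$, and has rank at most $a$ when $U$ has rank one.
Its determinant is not identically zero.
Indeed, let the rows of $U$ run cyclically through the $p$ coordinate vectors.
Since $m_j\le p$, the matrix $K(U)$ then splits into $p$ Vandermonde matrices
with distinct nodes.

Apply Lemma~\ref{l:ext} to $F=\det K(U)$, with $1/\eta$ moderate and $\eta$ small
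enough to preserve the bounds of Step 1.
Keep the name $U$ for the result.
Expanding (\ref{max}) to second order, replacing $Z$ by $e^{\ii t}Z$ and
polarizing, we find that the holomorphic function $f=\log\det K$ satisfies at $U$
\begin{equation}\label{der}
|Df(Z)|\le\frac{2\sqrt{2a}}{\eta}\,\|Z\|,\qquad
|D^2f(Z,Z')|\le\frac2{\eta^2}\,\|Z\|\,\|Z'\|
\end{equation}
for all $Z,Z'$ of rank one.

Since $K(U)$ is invertible, there is a unique monic $p\times p$ matrix polynomial
$G(z)$ of degree $a$ with $U_jG(c_j)=0$ for all $j$.
There are also unique $p\times m_j$ polynomials $q_j(z)$ of degree less than $a$
with $U_jq_j(c_j)=I$ and $U_iq_j(c_i)=0$ for $i\ne j$.
Let $\Lambda_j$ be the coefficient of $z^{a-1}$ in $q_j$.
The injectivity of $K(U)$ gives $(z-c_j)q_j(z)=G(z)\Lambda_j$ and
$\sum_jq_j(z)U_j=I$.
Therefore $G(z)^{-1}=\sum_j\Lambda_jU_j/(z-c_j)$, and every $p\times p$ matrix
$\Omega$ satisfies
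\begin{equation}\label{psi}
\Psi_\Omega(z):=G(z)\,\Omega\,G(z)^{-1}
=\Omega+\sum_{j=0}^k\frac{G(c_j)\,\Omega\,\Lambda_jU_j}{z-c_j}.
\end{equation}
We bound these residues by (\ref{der}).
Let $Z$ have the single nonzero block row $Z_j=\xi y^\h$, with unit vectors
$\xi$ and $y$.
Then $Df(Z)=\tr\big(K(Z)K(U)^{-1}\big)=y^\h q_j(c_j)\xi$, so $q_j(c_j)$ is
moderate.
Next let $Z'=TUR$, where $R$ is a $p\times p$ matrix of rank one and norm one.
We have
\[ K(U)^{-1}K(Z')\,q_j\xi=\big(zRq_j(z)-G(z)R\Lambda_j\big)\xi, \]
because the right side has degree less than $a$ and the correct image under
$K(U)$.
Consequently
\begin{align*}
D^2f(Z,Z')&=-\tr\big(K(Z)K(U)^{-1}K(Z')K(U)^{-1}\big)\\
&=y^\h\big(G(c_j)R\Lambda_j-c_jRq_j(c_j)\big)\xi.
\end{align*}
Maximizing over $y$, $R$ and $\xi$ shows that $\|G(c_j)\|\,\|\Lambda_j\|$ is
moderate.

\medskip
{\em Step 3: splitting the enlarged pencil.}
The pencil $\tilde X$ is surjective at every point.
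If $(x(z),q(z))$ is a polynomial null vector of degree less than $a$, then
$K(U)q=0$, so it vanishes.
By (R5), $\tilde X$ is a sum of $p$ blocks, each with at least $a$ rows, and hence
$\tilde X\cong L_a^{\oplus p}$.
Let
\[ N(z)=\begin{bmatrix}(zI-T)^{-1}U\\ I\end{bmatrix}. \]
The columns of $N(z)G(z)$ are a basis of the null vectors of degree at most $a$.
Thus there is an algebra isomorphism $\Omega\mapsto S(\Omega)$ from
$\CC^{p\times p}$ onto $\End(\tilde X)$, whose component $S_{\rm col}$ on the
column space is determined by
\[ S_{\rm col}(\Omega)\,N(z)=N(z)\,\Psi_\Omega(z). \]
Let $\Omega$ be unitary.
Letting $z\to\infty$ shows that $S_{\rm col}(\Omega)$ acts as $\Omega$ on the
last $p$ coordinates.
Now integrate the identity over a circle about $c_j$ whose radius is a third of
the distance to the other $c_i$, or one if that is smaller.
The integrand is moderate by (\ref{psi}) and Step 2.
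Hence the product of the $j$-th block column of $S_{\rm col}(\Omega)$ with $U_j$
is moderate, and so is that block column, since $U_j$ has a moderate right
inverse.
The component of $S(\Omega)$ on the row space is
$[I,0]\,S_{\rm col}(\Omega)\,[I,0]^\top$ and is moderate too.

Average the inner products of both spaces over the group of all $S(\Omega)$ with
unitary $\Omega$.
This amounts to a moderate change of bases that makes $S$ a
$*$-representation of $\CC^{p\times p}$.
In suitable orthonormal bases $S(\Omega)=I\otimes\Omega$, and the pencil becomes
$L'\otimes I_p$ with $L'(z)=A'-zB'\cong L_a$.
The block $L'$ inherits from $\tilde X$ a moderate left inverse of
$\left[\begin{smallmatrix}A'\\B'\end{smallmatrix}\right]$, and moderate right
inverses of $B'$ and of $L'(z)$ for $z\in\Sigma\cup\{c_0\}$.

\medskip
{\em Step 4: removing the auxiliary eigenvalue.}
The pencil we want is the quotient of $\tilde X$ by its subpencil
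$(c_0-z)I_{m_0}$, and a moderate change of bases induces a moderate one on the
quotient.
Let $x'(z)$ be the null vector of $L'$ of degree $a$.
The column space of the subpencil lies in the kernel of $\tilde X(c_0)$, so in
the new bases it is $x'(c_0)\otimes\mathcal{K}$ for a subspace
$\mathcal{K}\subset\CC^p$.
Its row space is $B'x'(c_0)\otimes\mathcal{K}$.
The decomposition $\CC^p=\mathcal{K}\oplus\mathcal{K}^\perp$ exhibits the
quotient as $L^{\oplus m_0}\oplus L'^{\oplus(p-m_0)}$.
Here $L$ is an $(a-1)\times a$ quotient of $L'$.
It is surjective at every point, so $L\cong L_{a-1}$.
This proves (\ref{split}) and (i).

Let $\pi:L'\to L$ be the quotient map, and normalize the null vector $x(z)$ of
$L$ by $\pi x'(z)=(z-c_0)x(z)$.
Let $\phi_0$ be the morphism with $\phi_0x'(z)=x(z)$, and put
$\phi_1=\pi+c_0\phi_0$.
The identity $L'(c_0)x'(z)=(z-c_0)B'x'(z)$ shows that $\phi_0$ acts on the column
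space as $\pi L'(c_0)^\dagger B'$, which is moderate.
It is moderate on the row space because $B'$ has a moderate right inverse.
The same identity gives $\|B'x'(z)\|\le\|L'(c_0)\|\,\|x(z)\|$.
Since $A'x'(z)=zB'x'(z)$, the left inverse found in Step 3 makes
$\|x'(z)\|/\|x(z)\|$ moderate on $\Sigma$.
Dividing $x'(z)$ and $x(z)$ by $\|x'(z)\|$ yields (ii).
\qed

\subsection{Problems of finite type}\label{s:fin}

Fix a finite-dimensional algebra $\cA$, a finite-dimensional $\cA$-bimodule
$\cM$, and orthogonal idempotents $e_1,\ldots,e_r$ with sum $1$.
For a vector $\bdt$ of nonnegative integers, let
\[ \cA(\bdt)=\bigoplus_{i,j}e_i\cA e_j\otimes\CC^{t_i\times t_j},\qquad
\cM(\bdt)=\bigoplus_{i,j}e_i\cM e_j\otimes\CC^{t_i\times t_j}. \]
In fixed bases of the $e_i\cA e_j$ and $e_i\cM e_j$, an element is a list of
coefficient matrices.
Its norm is their largest spectral norm, and direct sums are formed
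coefficientwise.
The changes of bases are the conjugations $X\mapsto SXS^{-1}$ with
$S\in\cA(\bdt)$.
This {\em bimodule problem} has {\em finite type} if there is a finite list of
elements such that every element of every $\cM(\bdt)$ is conjugate to a direct
sum of copies of them.
Representations of $Q$ are the case in which $\cA$ is spanned by the vertices and
$\cM$ by the arrows.

\begin{lemma}\label{l:fin}
In a fixed bimodule problem of finite type, a moderate element can be reduced to
a direct sum of copies of the listed elements that has an open orbit.
\end{lemma}

{\bf Proof.}
The space $\cM(\bdt)$ has finitely many orbits, so one of them is open.
Represent it by $T=\bigoplus T_i^{\oplus u_i}$, with distinct listed elements
$T_i$ and $u_i>0$.
There are finitely many possibilities for $T^\circ=\bigoplus T_i\in\cM(\bdt^\circ)$,
so $T^\circ$ may be regarded as fixed.
Replace $\cA,\cM$ by $\cA(\bdt^\circ),\cM(\bdt^\circ)$, the idempotents by the
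projections onto the $T_i$, and $\bdt$ by $\bdu$.
This changes the norms by bounded factors only.
The derivation $\partial S=ST^\circ-T^\circ S$ vanishes on the idempotents.
Its extension to $\cA(\bdu)$ is $S\mapsto ST-TS$, which is surjective because the
orbit is open.
Hence $\partial\cA=\cM$.

Start from $\cA_0=\cA$ and $\cM_0=\cM$.
As long as $\cM_l\ne0$, choose a maximal proper $\cA_l$-subbimodule $\cM_{l+1}$
and set $\cA_{l+1}=\{S\in\cA_l:\partial S\in\cM_{l+1}\}$.
This is a subalgebra containing the idempotents, and
$\partial\cA_{l+1}=\cM_{l+1}$.
The chain has bounded length.
It therefore suffices to reduce a moderate $X\in T+\cM_l(\bdu)$ to an element of
$T+\cM_{l+1}(\bdu)$.

Let $\cN=\cM_l/\cM_{l+1}$, and let $\Xi\in\cN(\bdu)$ be the class of $X-T$.
Since $SXS^{-1}-T=(S(X-T)+\partial S)S^{-1}$, we need $S\in\cA_l(\bdu)$ with
\begin{equation}\label{step}
S\,\Xi+\partial S=0\quad\mbox{in }\cN(\bdu).
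\end{equation}
The radical $J$ of $\cA_l$ annihilates the simple bimodule $\cN$ on both sides,
so $\partial:J\to\cN$ is a bimodule map.
If this map is nonzero, it is onto.
A fixed linear section respecting the idempotents then gives a moderate
$R\in J(\bdu)$ with $\partial R=\Xi$.
The element $S=1-R$ solves (\ref{step}), and its inverse is a Neumann series of
bounded length.

Otherwise $\partial$ induces a surjective derivation from the semisimple algebra
$\cA_l/J$ to $\cN$.
Such a derivation is inner, say $\partial S=SC-CS$.
The space $\cN$ consists of all matrices of some size, on which one simple factor
of $\cA_l/J$ acts from the left and one from the right.
These factors are distinct, since commutators have trace zero.
The matrix $C$ commutes with the idempotents, and its extension
$C(\bdu)\in\cN(\bdu)$ is a direct sum of copies of fixed matrices.
It has full rank because $(S_1,S_2)\mapsto S_1C(\bdu)-C(\bdu)S_2$ is onto.
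After raising the singular values of $C(\bdu)+\Xi$, the singular value
decomposition gives a moderate change of bases with
$S_1(C(\bdu)+\Xi)=C(\bdu)S_2$.
Take the identity in the other simple factors, and lift the result through a
fixed semisimple complement of $J$ containing the idempotents.
This solves (\ref{step}).
\qed

\section{Uniform Regularization Theorem}\label{s:main}

\begin{theorem}[Uniform Regularization Theorem]\label{t:main}
Let $Q$ be a quiver.
\begin{itemize}
\item[\em (i)] If $Q$ is tame, there is a constant $C=C(Q)$ with the following
property.
For every $0<\eps\le1/2$ and every representation $X$ with $\|X\|\le1$, of any
dimension vector, there is a representation
\[ \hat X=S\cdot\big(Z_1^{\oplus m_1}\oplus\cdots\oplus Z_N^{\oplus m_N}\big),
\qquad\|\hat X-X\|\le\eps, \]
where the $Z_i$ are indecomposable and $N$, $\dim Z_i$ and $\kappa(S)$ are at
most $\eps^{-C}$.
\item[\em (ii)] If $Q$ is wild, there are $\eps_0=\eps_0(Q)>0$ and
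representations $X$ of arbitrarily large dimension with $\|X\|\le1$ such that
every $\hat X$ with $\|\hat X-X\|\le\eps_0$ is indecomposable.
\end{itemize}
\end{theorem}

{\bf Proof of (i).}
We show that moderate representations can be reduced to a direct sum of the
required kind.
For Dynkin quivers this is (R2) and Lemma~\ref{l:fin}.

If $Q$ is an oriented cycle, replace one arrow $a:v\to w$ by a new vertex $o$ and
two arrows $o\to v$ and $o\to w$, carrying $I$ and $X_a$.
The new quiver is extended Dynkin without oriented cycles.
A small perturbation $(I+E,\,X_a+E')$ of these two maps gives the small
perturbation $(X_a+E')(I+E)^{-1}$ of $X_a$.
This passage preserves changes of bases, direct sums and indecomposability.

We may thus assume the setting of (R3).
The vertex $o$ can be taken to be a source, after transposing all matrices if
necessary: in type $\tilde A$ every vertex has $\delta_v=1$, and in the other
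types $o$ is a leaf.
Write $X=(Y,f)$, where $Y$ is the restriction of $X$ to $\Delta$ and
\[ f:X_o\longrightarrow H(Y):=\bigoplus_{a:o\to v}Y_v. \]
The functor $H$ is exact, and $\dim H(Y)=(\theta,y)$ if $Y$ has dimension vector
$y$.
Hence $\dim H(\Theta)=2$ for the indecomposable $\Theta$ of dimension vector
$\theta$, while $\dim H\le1$ on all other indecomposables of $\Delta$.
By Lemma~\ref{l:fin}, we reduce $Y$ to a rigid representation
\[ Y=\Theta^{\oplus t}\oplus\bigoplus_iY_i^{\oplus t_i},\qquad t_i>0. \]
The set of the $Y_i$ has finitely many possibilities and may be regarded as fixed.
Summands with $H(Y_i)=0$ split off from $X$, and we discard them.
By (R1) and (R3), an indecomposable of $Q$ whose restriction to $\Delta$ is built
from the summands of $Y$, with multiplicities $t'$ and $t'_i$, satisfies
\begin{equation}\label{root}
n\theta+\beta=t'\theta+\sum_it'_iy_i,
\end{equation}
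where $n$ is its dimension at $o$, $y_i$ is the dimension vector of $Y_i$, and the
dimension vectors of the summands of $Y$ are linearly independent.

\medskip
{\em Step 1: the case $t=0$.}
Here $t'=0$ in (\ref{root}).
If $\beta=0$ occurs, or if $n$ is unbounded, then $\theta$ lies in the closed
rational cone spanned by the $y_i$.
Some power $\Theta^{\oplus l}$ then has the dimension vector of a rigid sum of
copies of the $Y_i$, contrary to (R1).
By (R3), only finitely many indecomposables remain.
Thus, with $Y^\circ=\bigoplus Y_i$, the problem of classifying $f$, given by the
bimodule $H(Y^\circ)$ over $\End(Y^\circ)\times\CC$, has finite type.
Lemma~\ref{l:fin} concludes this case.

\medskip
{\em Step 2: the case $t>0$, and duality.}
Rigidity gives $\dim\Hom(\Theta,Y_i)+\dim\Hom(Y_i,\Theta)=(\theta,y_i)=1$.
By (R4), either there is a surjection $\Theta\to Y_i$, and we write $i\in I_+$, or
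there is an injection $Y_i\to\Theta$, and we write $i\in I_-$.
These maps are unique up to scalars.
Let $Y_\pm$ be the corresponding parts of $Y$, and $h_\pm=\dim H(Y_\pm)$.
By (R4) again, $H$ sends every nonzero morphism $Y_j\to Y_i$ to an isomorphism.
In particular $\Hom(Y_+,Y_-)=0$, since otherwise a composite
$\Theta\to Y_j\to Y_i\to\Theta$ would have rank one on $H(\Theta)$.

We may assume $\dim X_o\ge t+h_-$.
Indeed, in the opposite case $\dim X_o<\dim H(Y)$, and we can reduce $f$ to an
isometry.
Replace $Y$ by its transpose $Y^\top$, a representation of $\Delta$ with reversed
arrows, and $f$ by an isometry onto the annihilator of its range in $H(Y^\top)$.
This interchanges $I_+$ and $I_-$, and the new dimension at $o$ is
$2t+h_++h_--\dim X_o>t+h_+$, as required.
A reduction of the new representation moves the subspace slightly and splits the
pair formed by $Y^\top$ and the subspace.
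Taking annihilators, and inverse transposes of the changes of bases on $\Delta$,
splits the original pair after a small perturbation, and preserves
indecomposability.
Choosing orthonormal bases in the resulting summands of the subspace requires a
moderate change of basis at $o$.

\medskip
{\em Step 3: extracting a pencil.}
Raise the singular values of the component $X_o\to H(Y_-)$ of $f$ and change the
basis of $X_o$.
With block rows for $H(Y_-)$, $H(\Theta)\otimes\CC^t$ and $H(Y_+)$, we obtain
\[ f=\begin{bmatrix}0&I\\ P&R\\ *&*\end{bmatrix}. \]
Since $H(\Theta)=\CC^2$, the block $P$ is a pencil with $t$ rows and at least $t$
columns.
Attach a functional on $H(\Theta)$ to each $i$: the one induced by $\Theta\to Y_i$
if $i\in I_+$, and one whose kernel is the image of $H(Y_i)$ if $i\in I_-$.
In a suitable fixed basis these functionals are multiples of $(1,-z_i)$, so that
they turn $P$ into multiples of $P(z_i)$.
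Reduce $P$ by Theorem~\ref{t:pencil} with $\Sigma=\{z_i\}$.

For $i\in I_-$, the moderate right inverse of $P(z_i)$ gives a column operation
after which the $i$-th block column of $R$ has its range in
$H(Y_i)\otimes\CC^t$.
A moderate morphism $Y_i^{\oplus t_i}\to\Theta^{\oplus t}$, used as a row
operation, then removes this block column.
Hence we may assume $R=0$.

Identify each pencil $P$ having $t$ rows with the representation
$(\Theta^{\oplus t},P)$ of $Q$.
This preserves morphisms because $\End(\Theta)=\CC$.
For $i\in I_-$ let $\hat Y_i=(Y_i,\mathrm{id}_{H(Y_i)})$.
Now $X$ has the subrepresentation $(Y_+,0)$ with quotient
\[ W=P\oplus\bigoplus_{i\in I_-}\hat Y_i^{\oplus t_i}, \]
and it remains to reduce the last block row $f_+:W_o\to H(Y_+)$.

\medskip
{\em Step 4: the residual problem.}
Let $f_W$ be the structure map of $W$.
For $j\in I_+$, let $K_j(W)\subset W_o$ be the common kernel of the functionals
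$H(\psi)f_W$, where $\psi$ runs through the morphisms $W|_\Delta\to Y_j$.
Then $K_j$ is an additive functor, and $K_j(P)=\ker P(z_j)$.
Row operations by such $\psi$ add an arbitrary map vanishing on $K_j(W)$ to the
$j$-th block row of $f_+$.
By Theorem~\ref{t:pencil}(i), a moderate map is added by a moderate operation.
Thus only the restrictions to the $K_j(W)$ matter, and we normalize each block
row to vanish on $K_j(W)^\perp$.
The $1\times1$ blocks of $P$ have $K_j=0$ and split off from $X$.

What remains is the bimodule problem with
\[ W^\circ=L\oplus L'\oplus\bigoplus_{i\in I_-}\hat Y_i,\qquad
\cA=\End(W^\circ)\times\End\Big(\bigoplus_{j\in I_+}Y_j\Big), \]
\[ \cM=\bigoplus_{j\in I_+}\Hom_\CC\big(K_j(W^\circ),H(Y_j)\big), \]
whose idempotents are the projections onto the displayed summands of $W^\circ$
and onto the $Y_j$.
We claim that, in suitable moderate bases, its structure constants do not depend
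on $L$ and $L'$.

There are no morphisms from $L$ to $L'$ or from a pencil to $\hat Y_i$, and
$\End(L)=\End(L')=\CC$.
A morphism from $\hat Y_i$ to a pencil is determined by its component at $o$,
which is an arbitrary vector in the kernel of the pencil at $z_i$.
The other spaces that involve $L$ or $L'$ therefore have the following bases:
\begin{center}
\begin{tabular}{ccccc}
$\Hom(L',L)$&$\Hom(\hat Y_i,L)$&$\Hom(\hat Y_i,L')$&$K_j(L)$&$K_j(L')$\\ \hline
$\phi_0,\ \phi_1$&$x_{z_i}$&$x'_{z_i}$&$x_{z_j}$&$x'_{z_j}$
\end{tabular}
\end{center}
The action of $\phi_0$ and $\phi_1$ on these bases is prescribed by
Theorem~\ref{t:pencil}(ii).
A nonzero morphism between two of the $Y_i$ with indices both in $I_+$, or both in
$I_-$, forces their points to coincide, by the uniqueness of the maps from or to
$\Theta$.
If $K_j(\hat Y_i)\ne0$, then $H$ sends the composite $Y_i\to\Theta\to Y_j$ to
zero, and again $z_i=z_j$.
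Hence every other product involving the table is a fixed scalar times one of
its basis vectors.
This proves the claim.

\medskip
{\em Step 5: the residual problem has finite type.}
By the claim, we may check this with $L=L_0$ and $L'=L_1$.
Since $\Hom((Y_+,0),W)=0$, morphisms between the representations of $Q$ defined
by elements of the residual problem preserve the subrepresentations $(Y_+,0)$.
Thus isomorphic representations come from conjugate elements, and a
decomposition of the representation induces one of the element.
It suffices to count the indecomposable representations that arise.
In (\ref{root}), linear independence shows that $n-t'$ and the $t'_i$ are
determined by $\beta$, and vanish if $\beta=0$.
The pencil part has $t'$ rows and $n-\sum_{i\in I_-}t'_i$ columns, so the number
of its blocks $L_0$ and $L_1$ is $n-t'-\sum_{i\in I_-}t'_i$.
The dimension is therefore bounded, and $\beta=0$ forces the representation to
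vanish.
By (R3), there are finitely many indecomposables.

Now apply Lemma~\ref{l:fin} to this fixed problem, with its indecomposable
elements as the list, and return to the actual $L$ and $L'$.
By the bounds in Theorem~\ref{t:pencil}(ii), small perturbations and moderate
conjugations of the coefficient matrices give small perturbations and moderate
changes of bases of $X$.
After normalizing $f_+$ as in Step 4, we obtain copies of a bounded number of
blocks of dimension $O(a)$.
They are indecomposable, since $\Hom((Y_+,0),W)=0$ holds for the actual $L$ and
$L'$ as well.
Together with the blocks split off earlier, they give the required sum.
\qed

\bigskip
{\bf Proof of (ii).}
Below, $c$ and $C$ denote positive constants depending only on $Q$.
The adjacency matrix of a wild graph, with loops counted twice, has spectral
radius greater than two.
A rational approximation of its Perron vector gives a positive integer vector
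$\alpha$ with $(\alpha,1_v)\le-1$ for every coordinate vector $1_v$.
Let $\bdd=n\alpha$.
For an integer vector $0\le\bde\le\bdd$, put $x_v=e_v/d_v$ and
$s=\min\{\sum e_v,\sum(d_v-e_v)\}$.
Direct expansion, as in \cite{Kac}, gives
\begin{align*}
(\bde,\bdd-\bde)&=\sum_vd_v\,(\bdd,1_v)\,x_v(1-x_v)
-\sum_{a:v\to w}d_vd_w(x_v-x_w)^2\\ &\le-2cns.
\end{align*}
The inequality comes from the first sum if all $x_v\le2/3$ or all $x_v\ge1/3$.
Otherwise it comes from the second sum, because $Q$ is connected.
Consequently, a decomposable representation of dimension vector $\bdd$ has a
direct summand whose dimension vector $\bde$ satisfies $s\ge1$ and
$\langle\bde,\bdd-\bde\rangle\le-cns$.

Let $X$ have independent complex Gaussian entries of variance $1/n$.
Then $\|X\|\le C$ with probability at least $1/2$.
Suppose that this holds and that a representation within $\eps\le1/2$ of $X$ has a
subrepresentation of dimension vector $\bde$.
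The orthogonal projections of rank $e_v$ in $\CC^{d_v}$ have an $\eps$-net in the
spectral norm of size at most $(C/\eps)^{2e_v(d_v-e_v)}$ \cite{Szarek}.
Hence some projections $\Pi_v$ from these nets satisfy
$\|(I-\Pi_w)X_a\Pi_v\|\le C\eps$ for every arrow $a:v\to w$.

For fixed projections, these are independent Gaussian matrices of sizes
$(d_w-e_w)\times e_v$.
If the sides of one of them are $1\le b\le b'$, then $b\le s$, and the inequality
bounds its squared Frobenius norm by $bC^2\eps^2$.
This has probability at most
\[ \frac{(nbC^2\eps^2)^{bb'}}{(bb')!}\le\eps^{2bb'}\exp(C^2nb)
\le\eps^{2bb'}\exp(C^2ns). \]
Since $\sum_ve_v(d_v-e_v)\le Cns$, the union bound over the nets is at most
\[ \exp(Cns)\,\eps^{-2\langle\bde,\bdd-\bde\rangle}
\le\big(\exp(C)\,\eps^{2c}\big)^{ns}\le2^{-n} \]
for a sufficiently small fixed $\eps$.
The number of vectors $\bde$ is polynomial in $n$.
Thus, for all large $n$, some $X$ with $\|X\|\le C$ has no decomposable
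representation within $\eps$.
Rescaling $X$ completes the proof.
\qed

\section{The uniform regularization: Concluding remarks and examples}

Theorem~\ref{t:main} supplies a global counterpart to the local theory in
\cite{Zeng}.
For a tame problem, every error ball contains data whose projectors onto the
blocks have norms bounded in terms of the relative tolerance alone.
The eigenvalues enjoy the same kind of stability.
Let $\hat X$ be a pencil that is brought to the form (\ref{split}) by the moderate
change of bases $S$, and let the $c_j$ and $S$ vary differentiably, so that the
structure is preserved.
In the derivative of the pencil at $z=c_j$, the terms that come from varying $S$
have zero diagonal entries in the block $(c_j-z)I_{r_j}$.
Therefore
\[ |dc_j|\le\kappa(S)\,(1+|c_j|)\,\|d\hat X\|, \]
and the factor is polynomial in $1/\eps$ for pencils of every size and shape.
We have not tried to optimize $C(Q)$, and we do not estimate the width of the
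tubular neighborhoods.

\begin{example}\em
The regularizing structures have to be singular.
Almost every $m\times(m+1)$ pencil is indecomposable, so for large $m$ the pencil
$\hat X$ of Theorem~\ref{t:main} cannot lie in the generic bundle.
The pencil we construct has one rectangular block with at most $M=\eps^{-C}$ rows,
and at most $M$ distinct semisimple eigenvalues with multiplicities $r_j$.
By the codimension formula in \cite{DE}, for $m>M$ its bundle has codimension at
least
\[ \sum_jr_j^2\ \ge\ (m-M)^2/M. \]
For a fixed tolerance and large $m$, this is a positive fraction of the dimension
of the data space.
\end{example}

\begin{example}\label{e:spin}\em
Blocks of size $\eps^{-2}$ may be unavoidable, and the blocks $L$, $L'$ in
(\ref{split}) cannot be required to equal the classical ones.
Give the binary forms in $s,t$ the inner product in which the monomials are
orthogonal and $\|s^it^j\|^2=i!\,j!$.
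It is invariant under unitary substitutions.
Consider the pencil of norm one
\[ X(z)=A-zB=\frac1{\sqrt m}\Big(\frac\partial{\partial t}
-z\,\frac\partial{\partial s}\Big) \]
from forms of degree $m$ to forms of degree $m-1$.
Let $\nu=\sqrt{1+|z|^2}$, and let $x$ and $w$ be the forms $(s+zt)^m$ and
$(s+zt)^{m-1}$ scaled to unit norm.
A unitary substitution shows that $X(z)$ has kernel $\CC x$ and singular values
$\nu\sqrt{j/m}$ for $1\le j\le m$, that $w$ is a left singular vector for the
smallest one, and that $Bx=w/\nu$.
The singular values of $B$ are $\sqrt{j/m}$.

Let $\eps\le1/20$ and $m=\lfloor(20\eps)^{-2}\rfloor$, and let
$\hat X(z)=\hat A-z\hat B$ be any pencil within $\eps$ of $X$.
Since $\|\hat X(z)-X(z)\|\le\sqrt2\,\nu\eps$, all $\hat X(z)$ and $\hat B$ are
surjective.
Thus $\hat X=S\cdot L_m$ is a single block.
We show that every such $S$ satisfies
\[ \kappa(S)\ \ge\ \tfrac12\,\exp(m/128). \]
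The null vector of $\hat X$ is $y(z)=S_{\rm col}\,\ell_m(z)$.
Its component orthogonal to $x$ has norm at most
$\sqrt{2m}\,\eps\|y\|\le0.071\|y\|$.
For $|z|\le1/2$ it follows that $|w^\h\hat By|\ge\|y\|/2$, while
$\|w^\h\hat X(z)\|\le2/\sqrt m$.
Differentiating $\hat X(z)y(z)=0$ gives $\hat X(z)y'=\hat By$.
Hence the component $y'_\perp$ of $y'$ orthogonal to $y$ has norm at least
$\sqrt m\,\|y\|/4$, and the Laplacian of $\log\|y\|^2$ is
$4\|y'_\perp\|^2/\|y\|^2\ge m/4$.
The mean of $\log\|y\|^2$ on the circle $|z|=1/2$ therefore exceeds its value at
zero by at least $m/64$.
On the other hand, $\|y(z)\|^2\le\frac43\kappa(S)^2\|y(0)\|^2$ on that circle, and
the bound follows.

Thus every classical Kronecker basis within the tolerance has a condition number
exponential in $\eps^{-2}$, although by Theorem~\ref{t:main} the splitting of any
pencil into indecomposable blocks can be achieved with a polynomial one.
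\end{example}

\begin{example}\em
The boundary in Theorem~\ref{t:main} is crossed by adding a single matrix.
Uniform regularization holds for one matrix under similarity, for two matrices
under equivalence, and for four matrices with a common row space and independent
changes of their column bases (the four subspace problem).
It fails for two matrices under simultaneous similarity, for three matrices under
equivalence, and for five matrices with a common row space.
\end{example}

\end{document}
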